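# Strong outliers of unbounded size in normal unary default theories: the tractability frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

A strong outlier of a default theory is a set of observations whose removal cancels every conflict between the defaults and a second set of observations, its witness. Angiulli, Ben-Eliyahu-Zohary and Palopoli studied strong outliers in normal unary theories of bounded *tightness*, the size of the largest strongly connected component of the dependency graph. They showed that those of constant size can be listed in polynomial time, and that deciding whether there is one of size at most $k$ is NP-complete. We ask what happens in normal unary theories when no size is prescribed.

(i) At tightness one, the existence of a strong outlier is decidable in quadratic time, and all strong outliers can be listed with polynomial delay. At tightness two, existence is NP-complete, even if the graph has a single cycle.

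(ii) If all observations are positive, every strong witness has a least strong outlier. A strong outlier of minimum size can then be found in quadratic time at every fixed tightness. The exponent two is optimal under the Strong Exponential Time Hypothesis.

(iii) As a query on completed databases, the existence of a strong outlier expresses exactly the fixpoint queries at tightness one and exactly the NP queries at tightness two.

## 1 Introduction

Imagine an agent who knows, in the form of default rules (Reiter, 1980), how her environment usually behaves, and who is handed a list of observed facts. Some of them may run against her expectations. Angiulli et al. (2008) formalized this situation as follows. A set $S$ of observations is a *witness*, and a disjoint set $L$ an *outlier*, if the theory without $S$ predicts the opposite of $S$ and ceases to do so once $L$ is withdrawn too. The outlier is *strong* (Angiulli et al., 2011) if the prediction is lost for every member of $S$.

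For example, a hall has forty heaters, and it is normally not cold when any one of them is on. All forty are reported to be on, yet the hall is cold. The temperature is a witness against the reports. Each report alone predicts a warm hall, so the only outlier consists of all forty. A search for small outliers would find nothing wrong.

The rules of this example are *normal unary* (NU). Entailment of a literal from an NU theory of size $n$ is decidable in time $O(n^2)$ (Kautz and Selman, 1991; Ben-Eliyahu-Zohary, 2002), but the existence of an outlier is NP-complete (Angiulli et al., 2010). Acyclicity was proposed as a route to tractability by Angiulli et al. (2003).

The closest work to ours is that of Angiulli et al. (2011). For NU theories of tightness $c$, they enumerate the strong outliers of size at most $k$ in time $O(2^cn^{k+3})$. When $k$ is part of the input, they prove that existence is NP-complete already for $c=1$. They also show that NU entailment expresses all NL queries on ordered completed databases.

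Their NP-hardness proof starts from Hitting Set, and its difficulty lies entirely in the bound $k$. This suggests a question that does not seem to have been studied: *how hard is it to tell whether a theory has any strong outlier, and to find the strong outliers whatever their size?* We answer it for NU theories.

- **The frontier runs between tightness one and two.** At tightness one, existence takes time $O(n^2)$ and enumeration has delay $O(n^3)$. One cycle of length two makes existence NP-complete.
- **Only certain negative observations cause hardness at bounded tightness.** Call an observation $\neg x$ *blocking* if $x$ is the consequent of some default and the prerequisite of some default. Without blocking observations, each strong witness has a least strong outlier. With $b$ of them, a minimum-size strong outlier is found in time $O(c\,2^{b+c}n^2)$. This is a tractable case of Outlier Existence, which is NP-hard in every setting classified by Angiulli et al. (2011).
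- **There are matching conditional lower bounds.** They concern the exponent of $n$, the base of $2^b$ and the exponential dependence on $c$. For fixed $k$ and $c$, we also lower the exponent $k+3$ to $k+2$, which is optimal under the Strong Exponential Time Hypothesis.
- **The frontier also separates expressive power, unconditionally.** On completed databases, strong outlier queries capture least fixpoint logic at tightness one and NP at tightness two. NU entailment captures least fixpoint logic as well.

Section 2 gives the definitions. Section 3 develops the tools, chiefly the Interval Lemma, which searches exponentially many sets of observations at once. Sections 4 and 5 draw the frontier without and with a size bound. Section 6 treats enumeration and Section 7 expressive power. Section 8 discusses the source of the frontier, and Section 9 concludes.

## 2 Preliminaries

### 2.1 Complexity theory

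Running times refer to a random access machine. An enumeration algorithm has *delay* $d$ if it spends time at most $d$ before its first output, between consecutive outputs, and after the last.

Some lower bounds use the following hypotheses (Impagliazzo and Paturi, 2001; Impagliazzo et al., 2001). Here $N$ and $m$ count the variables and clauses of a formula.

- The *Exponential Time Hypothesis* (ETH) implies that 3CNF satisfiability has no $2^{o(N+m)}$-time algorithm.
- The *Strong Exponential Time Hypothesis* (SETH) implies that CNF satisfiability has no $(2-\varepsilon)^N(N+m)^{O(1)}$-time algorithm for any $\varepsilon>0$.

### 2.2 Normal unary default theories

An NU theory $(D,W)$ consists of a finite consistent set $W$ of literals, the *observations*, and a finite set $D$ of defaults of the forms

$$\frac{p:x}{x}\quad(\text{written } p\to x),\qquad\qquad \frac{p:\neg x}{\neg x}\quad(\text{written } p\dashv x).$$

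Here $x$ is a letter, and $p$ is a letter or the symbol $\top$, which stands for an empty prerequisite. We write $V$ for the set of letters and $n$ for the number of letter occurrences in the theory. For a set $U$ of literals, let $U^+=U\cap V$ and $U^-=\{x\in V:\neg x\in U\}$. A set $P\subseteq V\cup\{\top\}$ *attacks* $x$ if $q\dashv x$ for some $q\in P$.

A *run* of $(D,U)$ starts from $U$. It repeatedly adds the consequent of a default whose prerequisite is $\top$ or is present, provided that neither the consequent nor its complement is present. A run is *complete* when nothing can be added, and every run can be completed. The *extensions* are the logical closures of the results of complete runs (Kautz and Selman, 1991). We write $(D,U)\models\ell$ if every extension contains $\ell$.

The *dependency graph* has vertex set $V$ and an arc from a letter $p$ to $x$ whenever $p\to x$ or $p\dashv x$. The *tightness* $c$ is the size of its largest strongly connected component (SCC).

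### 2.3 Outliers in default logic

Write $W_S=W\setminus S$ and $W_{S,L}=W\setminus(S\cup L)$. For $s\in W$ and $U\subseteq W\setminus\{s\}$, we say that $U$ *clears* $s$ if $(D,U)\not\models\neg s$. A nonempty set $S\subseteq W$ is *anomalous* if $W_S$ clears no member of $S$.

**Definition 2.1** (Angiulli et al., 2008, 2011). Let $S$ be anomalous and $L\subseteq W_S$. If $W_{S,L}$ clears some member of $S$, then $L$ is an *outlier* with *witness* $S$. If $W_{S,L}$ clears every member of $S$, then $L$ is a *strong outlier* with *strong witness* $S$.

**Definition 2.2.** An observation $\neg x$ is *blocking* if the positive literal $x$ is both the consequent of a default and the prerequisite of a default. The number of blocking observations is denoted by $b$. A theory is *positive* if all its observations are positive, in which case $b=0$.

### 2.4 Outlier detection problems

We consider two problems, each with a *strong* version.

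- **Unbounded Outlier Existence:** given a theory, does it have an outlier?
- **Outlier Existence:** given a theory and an integer $k$, does it have an outlier of size at most $k$?

On NU theories all four problems are in NP, since one can guess $L$ and $S$ and test the entailments. Taking $k=|W|$ reduces the first problem to the second. Table 1 summarizes the classification.

| Outliers | Observations | Size bound | $c=1$ | Fixed $c\ge2$ | Arbitrary $c$ |
|---|---|---|---|---|---|
| strong | arbitrary | none | $O(n^2)$, Th. 4.1 | NP-c, Th. 4.3 | NP-c, Th. 4.3 |
| strong | arbitrary | in the input | NP-c* | NP-c* | NP-c* |
| strong | $b=0$ | either | $O(n^2)$, Th. 5.2 | $O(n^2)$, Th. 5.2 | NP-c, Th. 5.3 |
| general | positive or arbitrary | either | NP-c, Th. 5.3 | NP-c, Th. 5.3 | NP-c, Th. 5.3 |

*Table 1: Existence problems on NU theories. Starred entries are due to Angiulli et al. (2011). The contribution in the last row is hardness for positive theories of tightness one.*

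## 3 Computational properties of NU default theories

### 3.1 Extensions and their cores

**Definition 3.1.** A set $P\subseteq V\cup\{\top\}$ is a *core* of $(D,U)$ if:

- (C1) $U^+\cup\{\top\}\subseteq P$ and $P\cap U^-=\emptyset$;
- (C2) every element of $P$ ends a $\to$-path, possibly of length zero, that lies in $P$ and starts in $U^+\cup\{\top\}$;
- (C3) if $p\in P$ and $p\to x$, then $x\in P$, or $x\in U^-$, or $P$ attacks $x$.

A set $P$ *spares* the literal $\neg x$ if $x\notin P$. It *spares* the literal $x$ if $x\in P$ or $P$ does not attack $x$.

**Lemma 3.2.** The results of the complete runs of $(D,U)$ are the sets
$$E(P)=(P\setminus\{\top\})\cup\{\neg x: x\notin P,\text{ and } x\in U^-\text{ or }P\text{ attacks }x\},$$
where $P$ is a core. For $s\in W$ and $U\subseteq W\setminus\{s\}$, the set $U$ clears $s$ if and only if some core of $(D,U)$ spares $s$.

**Proof.** Let $E$ result from a complete run, and put $P=E^+\cup\{\top\}$. Conditions (C1) and (C2) hold throughout a run. Every negative literal of $E$ is in $U$ or was added through an attack by $P$. By completeness, every attacked letter outside $P$ is negated in $E$. Thus $E=E(P)$, and completeness for the defaults $p\to x$ gives (C3).

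Conversely, let $P$ be a core. Add its letters along the paths of (C2), which (C1) permits. Then add $\neg x$ for each attacked $x\notin P\cup U^-$. This run produces $E(P)$ and is complete by (C3).

Finally, $\neg s\notin U$ because $W$ is consistent. Hence $\neg s\notin E(P)$ exactly when $P$ spares $s$. ∎

Call $Z\subseteq V$ *closed* if it contains all predecessors of its members in the dependency graph. The *restriction* $(D,U)|Z$ keeps the literals over $Z$ and the defaults whose consequent is over $Z$. The *trace* of $P$ on $Z$ is $P\cap(Z\cup\{\top\})$.

Part (a) of the next lemma is an instance of splitting (Turner, 1996). Part (b) extends the Incremental Lemma of Angiulli et al. (2011) for NU theories, and part (c) is due to them.

**Lemma 3.3.**

(a) If $Z$ is closed, the cores of $(D,U)|Z$ are the traces of the cores of $(D,U)$.

(b) Let $s\in W$ and $U,U'\subseteq W\setminus\{s\}$. Suppose that each literal in their symmetric difference either is negative and not blocking, or has a letter with no path to the letter of $s$. Then $U$ clears $s$ if and only if $U'$ does.

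(c) Every strong outlier has a strong witness that is *local*, meaning that its letters lie in one SCC.

**Proof.** (a) Whether a default with consequent over $Z$ can be applied depends only on the literals over $Z$. So a complete run restricts to a complete run of $(D,U)|Z$. Conversely, a complete run of the restriction can be performed in $(D,U)$ and then completed without adding any literal over $Z$.

(b) We may assume that $U$ and $U'$ differ in one literal. Its letter $x$ differs from that of $s$, since $W$ is consistent. If $x$ has no path to the letter of $s$, apply (a) to the set of letters that do. This covers the case where $x$ is not a prerequisite. In the remaining case the literal is $\neg x$ and there is no default $p\to x$. Then $x$ lies in no core, by (C2), and the two theories have the same cores.

(c) Let $S$ be a strong witness for $L$. Let $S'$ be its part in the first SCC, in a topological order, that contains a letter of $S$. No letter of $S\setminus S'$ has a path to a letter of $S'$. Apply (b) to the pair $W_S,W_{S'}$ and to the pair $W_{S,L},W_{S',L}$. It follows that $S'$ is a strong witness for $L$. ∎

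Since $(2^j-1)/j$ increases with $j$, there are at most $2^cn/c$ nonempty local subsets of $W$.

### 3.2 The Interval Lemma

Let $S\subseteq W$ be nonempty, and let $K\subseteq F\subseteq W_S$. A *solution* for $(S,K,F)$ is a set $U$ with $K\subseteq U\subseteq F$ that clears every member of $S$. Clearing is not monotone in $U$ in either direction, so testing the ends of the interval does not suffice.

**Lemma 3.4 (Interval Lemma).** Suppose that $|S|=1$ or $K^-=F^-$. In time $O(|S|\,c\,n)$ one can decide whether $(S,K,F)$ has a solution, and find one if so. If $K^-=F^-$, the solutions are closed under union, and the one found is the greatest.

**Proof.** A *draft* is a tuple $(A,(Q_s)_{s\in S})$ with $A\subseteq F^+$ and $Q_s\subseteq(V\cup\{\top\})\setminus K^-$ such that, for every $s\in S$:

- (D1) $A\subseteq Q_s$;
- (D2) every element of $Q_s$ ends a $\to$-path that lies in $Q_s$ and starts in $A\cup\{\top\}$;
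- (D3) if $p\in Q_s$ and $p\to x$, then $x\in Q_s$, or $x\in F^-$, or $Q_s$ attacks $x$;
- (D4) $Q_s$ spares $s$.

The tuple of empty sets is a draft, and all four conditions are preserved by componentwise union. So there is a greatest draft. Call a draft *full* if $K^+\subseteq A$ and $\top\in Q_s$ for all $s$.

*Claim 1. A solution exists if and only if the greatest draft is full.*

Let $U$ be a solution, and for each $s$ let $P_s$ be a core of $(D,U)$ sparing $s$. Since $K^-\subseteq U^-\subseteq F^-$, the tuple $(U^+,(P_s))$ is a full draft. Hence the greatest draft is full.

Conversely, given a full draft, put
$$U=A\cup\Big\{\neg x:x\in F^-\setminus\bigcup_{s\in S}Q_s\Big\}.$$
Then $K\subseteq U\subseteq F$. Moreover,
$$U^-=F^-\setminus Q_s\quad\text{for every }s\in S.\tag{1}$$
This is immediate if $|S|=1$. If $K^-=F^-$, it holds because every $Q_s$ avoids $F^-$. By (1), fullness and (D1)–(D3), each $Q_s$ is a core of $(D,U)$. By (D4) and Lemma 3.2, $U$ is a solution. This proves the claim.

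When $K^-=F^-$, the argument shows that the solutions are exactly the sets $A\cup\{\neg x:x\in F^-\}$ obtained from full drafts. They are therefore closed under union, and the greatest draft gives the greatest solution.

*Claim 2. The greatest draft can be computed in time $O(|S|\,c\,n)$.*

We use a deletion procedure in the spirit of the entailment algorithms of Kautz and Selman (1991) and Ben-Eliyahu-Zohary (2002). Start from $A=F^+$ and $Q_s=(V\cup\{\top\})\setminus K^-$. Apply the following rules until nothing changes.

1. Delete from $A$ any letter missing from some $Q_s$.
2. Delete from $Q_s$ any element violating (D2).
3. If $x\notin Q_s\cup F^-$ and $Q_s$ does not attack $x$, delete from $Q_s$ every $p$ with $p\to x$.
4. If $s=\neg x$, delete $x$ from $Q_s$. If $s=x$ and $x\notin Q_s$, delete from $Q_s$ every $q$ with $q\dashv x$.

Each rule preserves the property that the current tuple contains every draft. The final tuple is a draft, so it is the greatest.

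Rules 1, 3 and 4 take total time $O(n)$ for each $s$, if we count the remaining attackers of each letter as in Horn propagation (Dowling and Gallier, 1984).

For rule 2, consider an SCC $C$. Call $x\in Q_s\cap C$ an *entry* if $x\in A$ or $p\to x$ for some $p\in Q_s\setminus C$. Entries are also maintained by counters. We delete the elements of $Q_s\cap C$ that no $\to$-path within $Q_s\cap C$ reaches from an entry. These elements violate (D2). If no SCC has such elements, then (D2) holds, by induction along a topological order.

The search in $C$ is repeated only after a letter of $C$ is deleted or stops being an entry. It is thus run at most $2|C|+1$ times. Each search is linear in the number of letters and arcs within $C$. The total is $O(cn)$ for each $s$. ∎

Taking $K=F$ tests whether a given set clears $s$ in time $O(cn)$. Whether $S$ is anomalous can therefore be tested in time $O(|S|\,c\,n)$.

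### 3.3 On clause evaluation by acyclic defaults

All our lower bounds use one construction. A *clause system* $H$ has *input* letters, *auxiliary* letters, and a finite family of dual Horn clauses
$$p\Rightarrow q_1\vee\dots\vee q_r .$$
Here $p$ is a letter or $\top$, and the $q_i$ are letters. The empty disjunction is written $\bot$.

The system *accepts* a set $J$ of inputs if there is a set $J'$ of auxiliary letters such that making exactly $J\cup J'$ true satisfies every clause. It is *monotone* if inputs occur only on right-hand sides. A monotone system accepts all supersets of an accepted set.

To make a letter $z$ *free* is to introduce the defaults $\top\to z$ and $\top\dashv z$. Let $t$ be a new letter. The set of defaults $G(H,t)$ makes all auxiliary letters free. For each clause as above it also contains, with a new letter $e$, the defaults
$$p\to e,\qquad q_1\dashv e,\ \dots,\ q_r\dashv e,\qquad e\to t .$$
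The auxiliary letters, the clause letters $e$ and the letter $t$ are called *internal*. The dependency graph of $G(H,t)$ is acyclic for every $H$.

**Lemma 3.5.** Suppose that the defaults of $D$ with consequent over an internal letter are exactly $G(H,t)$, and that $U$ has no literal over an internal letter. Let $Z$ be a closed set containing all inputs and no internal letter. A core $P_0$ of $(D,U)|Z$ is the trace of a core of $(D,U)$ that omits $t$ if and only if $H$ accepts the set of inputs in $P_0$.

**Proof.** The union of $Z$ and the internal letters is closed. By Lemma 3.3(a), we may assume that there are no other letters.

(Only If part) Let $P$ be a core omitting $t$. Nothing attacks $t$, so by (C3) $P$ contains no clause letter. If $P$ contains the left-hand side of a clause, then by (C3) it attacks the letter of that clause. So it contains some letter of the right-hand side.

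(If part) Let $J'$ be a set of auxiliary letters showing acceptance. The set $P_0\cup J'$ satisfies (C1) and (C2). Condition (C3) holds for $x\in Z$ because $P_0$ is a core, and for auxiliary $x$ because $\top\dashv x$. It holds for clause letters because the clauses are satisfied, and for $t$ because no clause letter is present. ∎

We encode a truth assignment by the set $T\subseteq\{1,\dots,N\}$ of its true variables, and put
$$J_T=\{x_i:i\in T\}\cup\{y_i:i\notin T\}.$$
For a CNF formula $\Phi$ over $x_1,\dots,x_N$, let $H_\Phi$ have the clause $\top\Rightarrow C$ for each clause $C$ of $\Phi$, with $y_i$ written for $\neg x_i$. This system is monotone, and it accepts $J_T$ exactly when $T$ satisfies $\Phi$.

## 4 The tractability/intractability frontier for Unbounded Outlier Existence

We begin with the tractable side.

**Theorem 4.1.** For NU theories of tightness one, Unbounded Strong Outlier Existence is solvable in time $O(n^2)$. More generally, given disjoint $I,O\subseteq W$, one can in time $O(n^2)$ find a strong outlier that contains $I$ and avoids $O$, or report that none exists.

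**Proof.** By Lemma 3.3(c), it suffices to consider witnesses $\{s\}$ with $s\in W\setminus I$. For each of them, test whether it is anomalous. If it is, apply the Interval Lemma with
$$K=O\setminus\{s\},\qquad F=W\setminus(I\cup\{s\}).$$
The map $U\mapsto W_{\{s\}}\setminus U$ is a bijection from the solutions onto the required outliers with witness $\{s\}$. Each $s$ takes time $O(n)$. ∎

For the other side we use a cycle to keep the literals of a witness together, as Angiulli et al. (2011) do for recognition. Their witness encodes a truth assignment, so their component must be large. Here the outlier encodes the assignment, and two witness literals run separate tests on it.

**Lemma 4.2.** Let $H_1$ be a monotone clause system whose inputs include $x_1,y_1,\dots,x_N,y_N$, and let $R$ be a set of its other inputs. One can build in polynomial time an NU theory $\Delta(H_1,R)$ such that:

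- its dependency graph has a single cycle, of length two;
- it has $N$ blocking observations and exactly one anomalous set, of size two;
- it has a strong outlier if and only if $H_1$ accepts $J_T\cup R$ for some $T$.

**Proof.** Take new letters $g_1,\dots,g_N,l,s_1,s_2,t_1,t_2$. Let $H_2$ be the system without auxiliary letters whose clauses are $y_i\Rightarrow g_i$ and $x_i\Rightarrow\bot$, for all $i$. Put
$$W=R\cup\{l,s_1,s_2\}\cup\{\neg x_i,y_i:1\le i\le N\}$$
and $D=D_1\cup D_2\cup D_3$, where
$$\begin{aligned}
D_1&=\{\top\to g_i,\ \top\dashv g_i,\ g_i\to x_i:1\le i\le N\},\\
D_2&=G(H_1,t_1)\cup G(H_2,t_2),\\
D_3&=\{s_1\to s_2,\ s_2\to s_1\}\cup\{l\dashv s_j,\ t_j\dashv s_j:j=1,2\}.
\end{aligned}$$
The only cycle joins $s_1$ and $s_2$. The blocking observations are the $\neg x_i$.

*Claim 1. The only anomalous set is $S=\{s_1,s_2\}$.*

Nothing attacks $l$, the $y_i$ or the letters of $R$, so they belong to no anomalous set. Neither does $\neg x_i$, because a run that begins by adding $\neg g_i$ never adds $x_i$. If only one of $s_1,s_2$ is removed, a run can begin by deriving it from the other.

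For $U\subseteq W_S$, no core of $(D,U)$ contains $s_1$ or $s_2$, by (C2). A core therefore spares $s_j$ exactly when it omits $l$ and $t_j$. Since $l\in W_S$, the set $S$ is anomalous.

*Claim 2. Let $U\subseteq W_S$, and let*
$$J(U)=\{x_i:\neg x_i\notin U\}\cup\{y_i:y_i\in U\}\cup(R\cap U).$$
*Then $U$ clears $s_1$ if and only if $l\notin U$ and $H_1$ accepts $J(U)$. It clears $s_2$ if and only if $l\notin U$ and, for all $i$, $y_i\in U$ implies $\neg x_i\in U$.*

A core contains $l$ exactly when $l\in U$. Let $Z$ consist of the inputs of $H_1$ and the $g_i$. This set is closed. A core of $(D,U)|Z$ consists of $\top$, the letters of $U^+\cap Z$, an arbitrary choice of letters $g_i$, and those $x_i$ for which $g_i$ is chosen and $\neg x_i\notin U$.

Now apply Lemma 3.5. Since $H_1$ is monotone, it is best for $H_1$ to choose every $g_i$, which gives the input set $J(U)$. The system $H_2$ requires that $g_i$ be chosen whenever $y_i\in U$, and that no $x_i$ result. This is possible exactly under the stated condition. The claim follows.

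(Only If part) Suppose that $U\subseteq W_S$ clears $s_1$ and $s_2$. Put $T=\{i:\neg x_i\notin U\}$. The condition for $s_2$ gives $J(U)\subseteq J_T\cup R$. By the condition for $s_1$ and monotonicity, $H_1$ accepts $J_T\cup R$.

(If part) Suppose that $H_1$ accepts $J_T\cup R$. By Claim 2, the set $U=R\cup\{\neg x_i,y_i:i\notin T\}$ clears both literals. So $W_S\setminus U$ is a strong outlier. ∎

**Theorem 4.3.** Unbounded Strong Outlier Existence is NP-complete for NU theories of tightness two, even if the dependency graph has a single cycle. Under SETH, it cannot be solved on these theories in time $(2-\varepsilon)^bn^{O(1)}$ for any $\varepsilon>0$.

**Proof.** (Membership) See Section 2.4.

(Hardness) The theory $\Delta(H_\Phi,\emptyset)$ has a strong outlier exactly when $\Phi$ is satisfiable, and it has $b=N$. ∎

Strong outliers were introduced to make detection easier. When the witness is given and the outlier is sought, they make it harder.

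**Corollary 4.4.** On NU theories, whether a given set $S$ is a witness of some outlier is decidable in time $O(|S|\,c\,n)$. Whether it is a strong witness of some strong outlier is NP-complete, even for $|S|=c=2$.

**Proof.** For the first statement, test that $S$ is anomalous and apply the Interval Lemma to $(\{s\},\emptyset,W_S)$ for each $s\in S$. The second follows from Lemma 4.2. ∎

## 5 The tractability/intractability frontier for Outlier Existence

### 5.1 Least strong outliers

The *blocking part* of a set of observations is the set of its blocking members. Once this part and the witness are fixed, there is a canonical choice of outlier.

**Lemma 5.1.** Let $S$ be anomalous, $B$ a set of blocking observations, and $I,O\subseteq W$. Let $\mathcal L$ be the family of strong outliers that have strong witness $S$ and blocking part $B$, contain $I$, and avoid $O$. Then $\mathcal L$ is empty or has a least element. In time $O(|S|\,c\,n)$ one can decide which, and compute that element.

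**Proof.** The family is empty unless $I\cup B$ avoids $S\cup O$ and the blocking part of $I$ is contained in $B$. Assume both conditions. Let $F=W\setminus(S\cup I\cup B)$, and let $K$ consist of $O\setminus S$ and all negative literals of $F$. Then $K\subseteq F$ and $K^-=F^-$.

If $U$ is a solution for $(S,K,F)$, then $W_S\setminus U\in\mathcal L$.

Conversely, let $L\in\mathcal L$, and form $U$ by adding all negative literals of $F$ to $W_{S,L}$. Then $K\subseteq U\subseteq F$. The newly added literals belong to $L\setminus B$, so they are not blocking. By Lemma 3.3(b), $U$ is a solution.

The greatest solution $U^*$ of the Interval Lemma therefore contains $W_{S,L}$. Thus $W_S\setminus U^*\subseteq L$, and $W_S\setminus U^*$ is the least element of $\mathcal L$. ∎

**Theorem 5.2.** Consider an NU theory with tightness $c$ and $b$ blocking observations.

(a) The strong outliers with a given strong witness have at most $2^b$ inclusion-minimal members. If $b=0$, they are closed under intersection.

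(b) In time $O(c\,2^{b+c}n^2)$ one can find a strong outlier of minimum size, or report that none exists. Strong Outlier Existence is solvable within the same time, for every $k$.

**Proof.** (a) Apply Lemma 5.1 with $I=O=\emptyset$ to each of the $2^b$ sets $B$. If $b=0$ and $L_1,L_2$ have the same strong witness, apply it with $I=L_1\cap L_2$ and $O=\emptyset$. The least element contains $I$ and is contained in both $L_1$ and $L_2$, so it equals $I$.

(b) Apply Lemma 5.1 with $I=O=\emptyset$ to every local anomalous set $S$ and every $B$. By Lemma 3.3(c), each strong outlier contains one of the sets found. There are at most $2^{b+c}n/c$ pairs $(S,B)$, and each takes time $O(c^2n)$. ∎

### 5.2 General outliers and unbounded tightness

Polynomial time in Theorem 5.2 rests on few blocking observations, strongness and small tightness. Theorem 4.3 shows that the first restriction cannot be dropped. Neither can the other two.

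**Theorem 5.3.** On positive NU theories:

(a) Unbounded Outlier Existence is NP-complete, even at tightness one.

(b) Unbounded Strong Outlier Existence is NP-complete. Under ETH, it cannot be solved in time $2^{o(c)}n^{O(1)}$.

**Proof.** Only hardness remains to be shown. Let $\Phi$ be a 3CNF formula and $X=\{x_1,y_1,\dots,x_N,y_N\}$. Extend $H_\Phi$ to a system $H$ with a further input $l$, auxiliary letters $z_i$, and the clauses
$$l\Rightarrow z_1\vee\dots\vee z_N,\qquad z_i\Rightarrow x_i,\qquad z_i\Rightarrow y_i\qquad(1\le i\le N).$$
In both parts, $W=X\cup\{l,s\}$.

(a) Let $D=G(H,t)\cup\{t\dashv s\}\cup\{\top\dashv v:v\in X\}$. The dependency graph is acyclic. For $U\subseteq X\cup\{l\}$, the only core of the restriction to $X\cup\{l\}$ is $U\cup\{\top\}$. By Lemma 3.5, $U$ clears $s$ exactly when both of the following hold:

- (α) $H_\Phi$ accepts $U\cap X$;
- (β) $l\notin U$, or $U$ contains some pair $\{x_i,y_i\}$.

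(Only If part) Let $L$ be an outlier with witness $S$. Nothing attacks $l$, so $l\notin S$. No subset of $W_S$ clears a letter of $S\cap X$. Therefore $s\in S$, and $W_{S,L}$ clears $s$ while $W_S$ does not. Condition (α) passes from $W_{S,L}$ to its superset $W_S$, so (β) fails for $W_S$. Hence $W_S\cap X$ meets every clause of $\Phi$ and contains no pair. So $\Phi$ is satisfiable.

(If part) If $T$ satisfies $\Phi$, take $S=\{s\}\cup(X\setminus J_T)$ and $L=\{l\}$. The set $W_S=J_T\cup\{l\}$ violates (β), so $S$ is anomalous. The set $W_{S,L}=J_T$ clears $s$.

(b) Replace each default $\top\dashv v$ with $v\in X$ by $l\dashv v$ and $s\to v$. An anomalous set $S$ still omits $l$. It must contain $s$, since otherwise a run could begin by deriving a member of $S$ from $s$.

Once $s$ is removed, it lies in no core, and the defaults $s\to v$ can be ignored. Clearing $s$ is then governed by (α) and (β) as before. So a strong outlier again yields a satisfying assignment.

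Conversely, take the same $S$ and $L$ as in (a). A letter of $S\cap X$ is cleared by $U\subseteq W_S$ exactly when $l\notin U$. Thus $S$ is a strong witness for $L$.

The theory has $O(N+m)$ letters, so $c=O(N+m)$. This gives the bound under ETH. ∎

## 6 Tractable strong outlier enumeration algorithms

A theory may have exponentially many strong outliers, so we measure delay. We use the standard backtracking scheme of Figure 1 (see Read and Tarjan, 1975). The call Test$(I,O)$ tells whether some member of the family to be listed contains $I$ and avoids $O$.

```
List(I, O):
  if Test(I, O) then
    if I ∪ O = W then output I
    else
      let ℓ be the first literal of W outside I ∪ O
      List(I, O ∪ {ℓ})
      List(I ∪ {ℓ}, O)
```
*Figure 1: Enumeration of strong outliers, started with* List(∅, ∅).

**Theorem 6.1.** The following families can be listed without repetition and in polynomial space:

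(a) all strong outliers of an NU theory of tightness one, with delay $O(n^3)$, the first output being inclusion-minimal;

(b) the strong outliers of size at most $k$ of an NU theory, with $k$ in the input and delay $O(c\,2^{b+c}n^3)$;

(c) for fixed $k$, the strong outliers of size at most $k$ of an NU theory, in total time $O(c\,2^cn^{k+2})$.

**Proof.** In Figure 1 every successful test leads to an output, and the recursion has depth $|W|$. So the delay is that of $O(n)$ tests.

For (a), the test is given by Theorem 4.1. Exclusion is tried first, so an outlier is output before its proper supersets.

For (b), apply Lemma 5.1 with the current $I$ and $O$ to all local anomalous sets $S$ and all $B$. The test succeeds if one of the least elements has size at most $k$.

For (c), test each of the $O(n^k)$ candidates against each of the at most $2^cn/c$ local sets. Each pair takes time $O(c^2n)$. ∎

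The exponents of $n$ in Theorems 4.1, 5.2 and 6.1(c) are optimal under SETH. We prove this by the split-and-list method (Williams, 2005; Pătraşcu and Williams, 2010).

**Theorem 6.2.** Assume SETH and let $0<\varepsilon<1$. On NU theories of tightness one:

(a) the existence of a strong outlier cannot be decided in time $O(n^{2-\varepsilon})$, even for positive theories;

(b) for fixed $k\ge1$, the existence of a strong outlier of size at most $k$ cannot be decided in time $O(n^{k+2-\varepsilon})$.

**Proof.** One construction serves both parts, with $k=0$ for (a). Let $\Phi$ have clauses $C_1,\dots,C_m$. Split its variables into $k+2$ blocks of nearly equal size. For $0\le j\le k+1$, let $\mathcal A_j$ be the set of assignments to block $j$, regarded as distinct letters.

Define a monotone system $H$. Its inputs are letters $g_1,\dots,g_m$ and the members of $\mathcal A=\mathcal A_1\cup\dots\cup\mathcal A_k$. Its auxiliary letters are $z_1,\dots,z_m$ and the members of $\mathcal A_{k+1}$. Its clauses are
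$$\begin{aligned}
&\top\Rightarrow\textstyle\bigvee\mathcal A_j&&(1\le j\le k+1),\\
&w\Rightarrow z_i&&(w\in\mathcal A_{k+1}\text{ does not satisfy }C_i),\\
&z_i\Rightarrow g_i\vee\textstyle\bigvee\{v\in\mathcal A:v\text{ satisfies }C_i\}&&(1\le i\le m).
\end{aligned}$$
The theory contains $G(H,t)$ and makes all inputs free. It has the observation $\neg v$ for each $v\in\mathcal A$. For each $u\in\mathcal A_0$ it has an observation $s_u$, the default $t\dashv s_u$, and the defaults $g_i\dashv s_u$ for the clauses $C_i$ not satisfied by $u$. If $k=0$, it also has an observation $l$ and all defaults $l\dashv s_u$. The theory is acyclic, has size $O(2^{N/(k+2)}m)$, and is positive when $k=0$.

By Lemma 3.3(c), only singleton witnesses matter. The set $\{\neg v\}$ is not anomalous because $\top\dashv v$, and $\{l\}$ is not because nothing attacks $l$. By Lemma 3.5 and monotonicity, $U$ clears $s_u$ exactly when $l\notin U$ and $H$ accepts
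$$\{g_i:u\text{ satisfies }C_i\}\cup\{v\in\mathcal A:\neg v\notin U\}.$$
In particular, each $\{s_u\}$ is anomalous.

For $k\ge1$, the first group of clauses forces an outlier of size at most $k$ to be $\{\neg v_1,\dots,\neg v_k\}$ with $v_j\in\mathcal A_j$. For $k=0$, an outlier must contain $l$, and its other members have no effect. In both cases, $H$ accepts exactly when there is $w\in\mathcal A_{k+1}$ such that $u,v_1,\dots,v_k,w$ together satisfy $\Phi$.

An algorithm as in the statement would thus decide satisfiability in time $2^{N(1-\varepsilon/(k+2))}(N+m)^{O(1)}$, contradicting SETH. ∎

## 7 The expressive power of strong outlier detection

We now fix the defaults and let the observations vary, following Cadoli et al. (1997) and Angiulli et al. (2011). A database $db$ is a finite nonempty relational structure over a fixed schema. Its *completed* encoding $W_{db}$ contains the letter $R(\bar a)$ for each tuple in a relation $R$, and the letter $\overline R(\bar a)$ for each tuple outside it.

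An *outlier query form* is a finite set of NU defaults with variables, together with a finite set $W_0$ of literals with variables. There are no constants or function symbols. The predicates of $W_0$ are not among the $R$ and $\overline R$, and none occurs in $W_0$ with both signs.

Given $db$, we ground the form over its domain and add $W_{db}$. The query is true if the resulting theory has a strong outlier. The form has *tightness $c$* if all these theories have tightness at most $c$. It is *positive* if $W_0$ contains only positive literals.

Let LFP denote least fixpoint logic. We use the following facts about finite structures.

- LFP is closed under negation and under simultaneous and nested fixpoints (see Ebbinghaus and Flum, 1995).
- Every LFP sentence is equivalent to one of the form $\exists\bar z\,[\mathrm{gfp}_{Y,\bar x}\,\psi](\bar z)$, with $\psi$ first-order and positive in $Y$ (Immerman, 1986; see Galliani and Hella, 2013, Theorems 12 and 13).
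- The NP queries are those definable in existential second-order logic (Fagin, 1974).

**Theorem 7.1.** On completed databases:

(a) Outlier query forms of tightness one express exactly the Boolean LFP queries. So do positive forms of tightness $c$, for each fixed $c\ge1$.

(b) Outlier query forms of tightness two express exactly the Boolean NP queries.

**Proof.** (Upper bounds) The ground theory has polynomial size, so every form defines an NP query.

For (a), a ground literal is a tuple of domain elements tagged with one of finitely many predicates and signs. The relations $\to$ and $\dashv$ and membership in $W$ are first-order definable on such tuples. By Lemma 3.3(c), it suffices to quantify over sets $S$ of at most $c$ literals, and this quantification is first-order.

A set $S$ is a strong witness exactly when $(S,\emptyset,W_S)$ has a solution and no triple $(\{s\},W_S,W_S)$ with $s\in S$ has one. Under either assumption of (a), the Interval Lemma applies to all these triples.

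Conditions (D1)–(D4) say that each member of $A$ or $Q_s$ satisfies a formula positive in $A$ and the $Q_s$. Condition (D2) uses an inner least fixpoint. For a positive literal $s=x$, condition (D4) asks of $p\in Q_s$ that $p\dashv x$ imply $x\in Q_s$. The greatest draft is therefore a simultaneous greatest fixpoint, with one relation for each component and predicate. Fullness is first-order in it. Hence the query is in LFP.

(Lower bound in (a)) Take a sentence $\exists\bar z\,[\mathrm{gfp}_{Y,\bar x}\,\psi](\bar z)$, with $\psi$ in negation normal form. We write its evaluation as a clause system $H_{db}$, in the manner of second-order Horn logic (Grädel, 1992). Each ground instance $\varphi$ of a subformula receives a letter $[\varphi]$.

- Database literals receive the corresponding input letters $R(\bar a)$ or $\overline R(\bar a)$.
- The equality $a=a'$ receives $eq(a,a')$. This letter is auxiliary if $a=a'$. Otherwise it is an input that is never observed.
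- The inequality $a\ne a'$ receives an auxiliary letter $neq(a,a')$, subject to the clauses $neq(a,a)\Rightarrow\bot$.
- The atom $Y(\bar a)$ receives an auxiliary letter, subject to $[Y(\bar a)]\Rightarrow[\psi(\bar a)]$.

Compound formulas receive auxiliary letters, subject to
$$[\varphi\wedge\chi]\Rightarrow[\varphi],\qquad[\varphi\wedge\chi]\Rightarrow[\chi],\qquad[\varphi\vee\chi]\Rightarrow[\varphi]\vee[\chi],$$
$$[\forall v\,\varphi]\Rightarrow[\varphi(a)]\ \text{ for each }a,\qquad[\exists v\,\varphi]\Rightarrow\textstyle\bigvee_a[\varphi(a)].$$
Finally, add $\top\Rightarrow\bigvee_{\bar a}[Y(\bar a)]$. The system is monotone.

Suppose that it accepts $W_{db}$, and interpret $Y$ by the true letters $[Y(\bar a)]$. By induction on formulas, $\varphi$ holds whenever $[\varphi]$ is true. So $Y$ is a nonempty post-fixed point of $\psi$, and the sentence holds. Conversely, if the sentence holds, interpret $Y$ as the greatest fixpoint and give each auxiliary letter the truth value of its formula. All clauses are then satisfied.

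The set $G(H_{db},t)$ is the grounding of a finite set of defaults independent of $db$. For example, the clauses for $\exists v\,\varphi$ come from
$$[\exists v\,\varphi](\bar X)\to e(\bar X),\qquad[\varphi](\bar X,X')\dashv e(\bar X),\qquad e(\bar X)\to t.$$
For a universal quantifier, $e$ takes the further argument $X'$. The auxiliary equality letters come from making $eq(X,X)$ free.

Add the defaults $t\dashv s$ and $l\dashv s$, and let $W_0=\{l,s\}$. This form is positive and has tightness one. Only $s$ is attacked among the observations, and $\{s\}$ is anomalous. By Lemma 3.5, $U$ clears $s$ exactly when $l\notin U$ and $H_{db}$ accepts $U$. By monotonicity, a strong outlier exists exactly when $H_{db}$ accepts $W_{db}$.

(Lower bound in (b)) Take a sentence $\exists Y_1\dots\exists Y_r\,\varphi$, with $\varphi$ first-order and in negation normal form. Index the pairs $x_i,y_i$ by the ground atoms $Y_j(\bar a)$. Build $H_{db}$ for the subformulas of $\varphi$ as above, but represent $Y_j(\bar a)$ and its negation by the inputs $x_i$ and $y_i$. Replace the clauses concerning the fixpoint by $\top\Rightarrow[\varphi]$.

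The same induction shows that $H_{db}$ accepts $J_T\cup W_{db}$ exactly when the relations encoded by $T$ satisfy $\varphi$. The theory $\Delta(H_{db},W_{db})$ of Lemma 4.2 arises from a fixed form of tightness two. It has a strong outlier exactly when the sentence holds. ∎

Evenness of the domain size is in NP but not in LFP (see Ebbinghaus and Flum, 1995). So tightness two is strictly more expressive than tightness one, without any complexity assumption. On ordered databases LFP captures P (Immerman, 1986; Vardi, 1982), and the two languages capture P and NP respectively.

The proof also turns the NL lower bound of Angiulli et al. (2011) into an exact characterization. Their query forms ask whether the grounded defaults and $W_{db}$ entail a goal, which we take to be a nullary letter $g$ outside the schema.

**Corollary 7.2.** On completed databases, NU entailment expresses exactly the Boolean LFP queries. Tightness one suffices.

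**Proof.** Add $\neg g$ to the observations. The goal is entailed from $W_{db}$ exactly when $(\{\neg g\},W_{db},W_{db})$ has no solution, which is LFP-definable as above. Conversely, build $H_{db}$ for the negation of a given LFP sentence. By Lemma 3.5, $(G(H_{db},t),W_{db})\models t$ exactly when the sentence holds. ∎

## 8 A technical discussion of the frontier

Equation (1) is the only step of the Interval Lemma's first claim that uses its hypothesis. Consider a blocking observation $\neg x$. A core that contains $x$ needs the observation removed. A core that omits $x$ may need it kept, in order to stop a default from firing.

With one witness literal there is only one core to serve, and the observation can be removed exactly when that core contains $x$. With two witness literals, two cores must agree on one outlier. Lemma 4.2 turns each possible disagreement into a Boolean variable. An ordinary witness needs only one of its literals cleared, which explains Corollary 4.4.

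We add three remarks.

- Only observed letters can occur in a witness. Theorems 4.1 and 6.1(a) therefore hold, with an extra factor $c$, whenever no two observations have their letters in the same SCC.
- The bound $2^b$ in Theorem 5.2(a) is attained. Let $H$ have the clauses $y_i\Rightarrow x_i$ for $1\le i\le b$, all letters being inputs. Take $G(H,t)$, make the $x_i$ free, and add $t\dashv s$ and $l\dashv s$. Observe $l$, $s$ and all the $\neg x_i$ and $y_i$. The minimal strong outliers consist of $l$ and one member of each pair $\{\neg x_i,y_i\}$.
- Completion is necessary in Corollary 7.2. By the Interval Lemma, the sets of positive facts from which $g$ is not entailed are closed under union. Two acyclic graphs on the same vertices can have a cyclic union. So NU entailment cannot express the existence of a cycle from the arc relation alone.

## 9 Conclusions

In NU theories, large strong outliers need not be hard to find. At tightness one, their existence is decidable in quadratic time and they can all be listed with polynomial delay. Without blocking observations, the same holds at every fixed tightness, and a minimum-size strong outlier can be found in quadratic time as well. With blocking observations, a single cycle of length two makes existence NP-complete and suffices to express every NP query on completed databases. We have not shown that the cubic delay of Theorem 6.1 is optimal.
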